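# A SINGLE ⊛-KERNEL FOR EVERY QUASIDIFFERENTIABLE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a boundedness hypothesis, Xia expressed the directional derivative of a quasidifferentiable function on $\mathbf R^n$ as a difference of two minima of a ⊛-product. This paper asks whether the second minimum is needed when any product with Xia's properties is admitted. It is shown that one minimum always suffices, and that the boundedness hypothesis can be dropped. The minimum may be taken over a ball whose radius is an absolute constant times the Lipschitz constant of the derivative. The parity of the dimension plays a role. The representation can be chosen so that a minimizer at which the ⊛-product equals the inner product determines the direction, except when $n$ is odd and the derivative is an odd function. In that case no such choice exists.

**Key words:** Quasidifferentiable function, ⊛-kernel, biconvex function, convexificator, vector fields on spheres.

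## 1. INTRODUCTION

A function $f$ is quasidifferentiable at $x\in\mathbf R^n$ if its directional derivative $h=f'(x;\cdot)$ exists and is a difference $p-q$ of sublinear functions [5]. The derivative is then described by two convex compact sets, where convex analysis needs one. Xia [11] kept two sets and replaced the inner product by a new operation. For functions with a ⊛-equivalent bounded subfamily of quasidifferentials, Theorem 3.5 of [11] reads

$$f'(x;d)=\min_{u\in\partial_\circledast f(x)}\langle u\circledast d\rangle-\min_{u\in\partial^\circledast f(x)}\langle u\circledast d\rangle .\tag{1.1}$$

Four properties of the operation are stated there, in Lemmas 3.1 and 3.2 and formulas (3.10) and (4.4). It is convex in $u$, it is sublinear in $d$, it majorizes $\langle u,d\rangle$, and it equals $\langle u,d\rangle$ at some minimizer. We call such a minimizer a *contact point*.

Consider the two simplest cases. If $f$ is convex, put $U=\partial f(x)$ and $\langle u\circledast d\rangle=f'(x;d)$. If $f$ is concave, let $U$ be its superdifferential and put $\langle u\circledast d\rangle=\langle u,d\rangle$. In both cases the four properties hold on $U$, and

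$$f'(x;d)=\min_{u\in U}\langle u\circledast d\rangle .\tag{1.2}$$

So a single ⊛-minimum already covers both kinds of behaviour that quasidifferentials were designed to combine. This suggests a question. *Does every quasidifferentiable function admit a representation (1.2), with one convex compact set $U\subset\mathbf R^n$ and a product having all four properties?*

The obvious candidates fail. The formula $h(d)=\min_{w\in\partial q(0)}[p(d)-\langle w,d\rangle]$, familiar from Toland's duality [10], has the first two properties but in general not the other two. Nor can the gradients of $h$ always serve as contact points. A common contact point of $d$ and $d'$ forces $h(d+d')\le h(d)+h(d')$. The gradient of $h(d)=\max\{|d_1|-|d_2|,0\}$ vanishes at both $(1,2)$ and $(1,-2)$, and these directions violate the inequality.

The main result, Theorem 3.4, answers the question affirmatively in every dimension, with no assumption on subfamilies. It also settles when different directions can be given different contact points. This is possible exactly when $n$ is even or $h$ is not odd. Section 4 gives finer information on $U$ in two cases: when $n$ is even, and when $h$ has a strict linear minorant or majorant. The sets and products constructed here have Xia's four properties, but they are not the particular ones defined in [11], and they are not unique.

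Later work on kernels has kept a pair of sets. Gao, Xia and Zhang [7] obtained a canonical quasidifferential in the plane, and special classes of functions are studied in [12]. Among other descriptions of $h$, a convexificator [4] is a single set but gives only two-sided bounds. An upper exhauster [2], [3] gives $h$ exactly, as an infimum of sublinear functions, but requires neither a convex parametrization nor contact points. Separately convex majorants of the inner product occur in mechanics as bipotentials [1], [6], where the aim is to prescribe the set on which equality holds. To our knowledge the problem (1.2) has not been considered before.

We write $|\cdot|$ for the Euclidean norm, $\Sigma$ for the unit sphere, and $B_\rho$ for the closed ball of radius $\rho$ about the origin.

## 2. ⊛-PRODUCTS AND CONTACT POINTS

**DEFINITION 2.1** *Let $h:\mathbf R^n\to\mathbf R$ be continuous and positively homogeneous. A ⊛-product for $h$ is a real-valued function $\varphi(u,d)=\langle u\circledast d\rangle$ on $\mathbf R^n\times\mathbf R^n$ such that*

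(P1) *$\varphi$ is convex in $u$;*

(P2) *$\varphi$ is sublinear in $d$;*

(P3) *$\varphi(u,d)\ge\max\{\langle u,d\rangle,h(d)\}$ for all $u$ and $d$;*

(P4) *for every $d\in\Sigma$ the contact set $\Gamma(d)=\{u\mid\varphi(u,d)=\langle u,d\rangle=h(d)\}$ is nonempty.*

*A convex compact set $U$ is a kernel of $h$ if it meets every contact set of some ⊛-product for $h$. A product is faithful if the sets $\Gamma(d)$, $d\in\Sigma$, are pairwise disjoint.*

A kernel satisfies $h(d)=\min_{u\in U}\varphi(u,d)$, with the minimum attained at a contact point. Every product is jointly continuous [9, Th. 10.7]. Each $\Gamma(d)$ is convex, being the intersection of a hyperplane with a sublevel set of $\varphi(\cdot,d)$.

If $\varphi$ is a product for $h$, then

$$\varphi(u-a,d)+\langle a,d\rangle\tag{2.1}$$

is a product for $h+\langle a,\cdot\rangle$, with contact sets $\Gamma(d)+a$.

We begin with the obstruction that any construction has to respect.

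**PROPOSITION 2.2** *Let $n$ be odd, let $h(-d)=-h(d)$ for all $d$, and let $U$ be a kernel of $h$ with product $\varphi$. Then $U\cap\Gamma(d)\cap\Gamma(-d)\ne\emptyset$ for some $d\in\Sigma$.*

PROOF Put $V(d)=(U\cap\Gamma(d))-(U\cap\Gamma(-d))$. These sets are nonempty, convex and compact. They are uniformly bounded and the graph of $V$ is closed, so $V$ is upper semicontinuous. Every $v\in V(d)$ satisfies
$$\langle v,d\rangle=h(d)+h(-d)=0 .$$

Suppose that $0\notin V(d)$ for all $d\in\Sigma$. For each $d$ some vector has a positive inner product with all points of $V(d)$, and the same vector serves for nearby directions. A partition of unity gives a continuous map $\xi:\Sigma\to\mathbf R^n$ with $\langle\xi(d),v\rangle>0$ for $v\in V(d)$. Since $V(d)\subset d^\perp$, the tangential part of $\xi$ vanishes nowhere. This is impossible on a sphere of even dimension [8]. □

The proof uses only the restriction of $\varphi$ to $U\times\mathbf R^n$ and its continuity there.

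Our products will be maxima of three functions, one of which need not be convex in $d$ everywhere. Say that a function is *supported* at $d_0$ if, near $d_0$, it has a convex minorant that agrees with it at $d_0$. A maximum of functions is supported at $d_0$ as soon as one of the functions attaining it there is supported.

**LEMMA 2.3** *Let $n\ge2$. A continuous positively homogeneous function $g$ that is supported at every point of $\Sigma$ is sublinear.*

PROOF By homogeneity, $g$ is supported at every nonzero point. Take a segment that avoids the origin, and subtract from $g$ the affine function agreeing with it at the endpoints. Suppose the difference has a positive maximum, and let $d_0$ be the last point at which it is attained. Then $g(d_0+\xi)+g(d_0-\xi)<2g(d_0)$ for all small $\xi\ne0$ parallel to the segment. This contradicts support at $d_0$.

So $g$ is convex on such segments. Since $n\ge2$, every segment is a limit of such segments. □

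Let $q$ be the support function of a convex compact set $Q$, so that $\partial q(d)=\{w\in Q\mid\langle w,d\rangle=q(d)\}$. Let $F(z,d)\in\mathbf R^n$ be affine in $z\in\mathbf R^n$, and smooth and positively homogeneous of degree zero in $d\neq0$. Define

$$m(z,d)=\operatorname{dist}(F(z,d),Q),\qquad E(z,d)=m(z,d)|d|-\langle F(z,d),d\rangle,\tag{2.2}$$

with $E(z,0)=0$. The function $E$ is convex in $z$, and continuous and positively homogeneous in $d$. The dual formula for the distance gives

$$E(z,d)=\max_{|e|\le1}E_e(z,d),\qquad E_e=(\langle F,e\rangle-q(e))|d|-\langle F,d\rangle .\tag{2.3}$$

**LEMMA 2.4** *Let $n\ge2$ and fix $z$.*

(a) *For $d\in\Sigma$ one has $E(z,d)\ge-q(d)$. Equality holds if and only if $F(z,d)=w+\mu d$ with $w\in\partial q(d)$ and $\mu\ge0$. In that case $w$ may be taken to be the point of $Q$ nearest to $F(z,d)$.*

(b) *Suppose that $G=F(z,\cdot)-z$ and its first two derivatives along unit directions have norm at most $\delta$ on $\Sigma$. If $m(z,d)>6\delta$ for all $d\in\Sigma$, then $E(z,\cdot)-\eta|\cdot|$ is sublinear for some $\eta>0$.*

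PROOF (a) If $w$ is the nearest point, then
$$E+q(d)=\big(|F-w|-\langle F-w,d\rangle\big)+\big(q(d)-\langle w,d\rangle\big).$$
Both terms are nonnegative, and if both vanish then $F$ has the stated form. Conversely, that form gives $m\le\mu$ and hence $E\le-q(d)$.

(b) Write
$$E_e=(\langle z,e\rangle-q(e))|d|-\langle z,d\rangle+H(d),\qquad H(d)=\langle G(d),|d|e-d\rangle .$$
At $d\in\Sigma$, the second derivative of $H$ along a unit vector $\xi\perp d$ is
$$\langle G'',e-d\rangle-2\langle G',\xi\rangle+\langle G,e\rangle ,$$
which has modulus at most $5\delta$. The Hessian of $H$ annihilates $d$, by homogeneity. Therefore $H+5\delta|\cdot|$ is locally convex away from the origin.

Put $\eta=\min_\Sigma m(z,\cdot)-6\delta>0$. If $e$ attains the maximum in (2.3) at $d_0\in\Sigma$, then
$$\langle z,e\rangle-q(e)\ge m(z,d_0)-\delta\ge\eta+5\delta .$$
Hence $E_e-\eta|\cdot|$ is convex near $d_0$, and it supports $E-\eta|\cdot|$ there. Lemma 2.3 applies. □

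## 3. A SINGLE ⊛-KERNEL IN EVERY DIMENSION

By Lemma 2.4(a), the minimizers of $E(\cdot,d)$ come in rays. We shall tilt these rays slightly and then turn them through almost a right angle, so that they cross the hyperplane $\langle u,d\rangle=h(d)$. In odd dimension the rotation has an axis. There we allow the minimizers for the two opposite directions to meet in a flat disc, which makes room for the coincidence in Proposition 2.2.

Until Theorem 3.4, assume that $n\ge2$ and that $h$ is a difference of sublinear functions with a Lipschitz constant $L>0$.

**The geometric data.** If $n$ is odd, fix any $k\in\Sigma$. If $n$ is even, put $k=0$. Let $P$ be the orthogonal projection onto $k^\perp$. This space has even dimension, so there is a skew-symmetric matrix $J$ with $J^2=-P$ and $Jk=0$. For a direction $d$ write
$$r=|Pd|=|Jd|,\qquad t=\langle k,d\rangle .$$
The vector $Jd$ is orthogonal to $d$, $Pd$ and $k$.

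Fix a smooth function $\chi:\mathbf R\to[0,1]$ that vanishes on $(-\infty,1/64]$ and equals $1$ on $[1/16,\infty)$. Put
$$\theta(d)=\chi(r^2/|d|^2),\qquad \nu(d)=(1-\theta(d))\,(\operatorname{sign}t)\,k .$$
Both are smooth for $d\ne0$. On $\Sigma$ we have $\theta=0$ for $r\le1/8$ and $\theta=1$ for $r\ge1/4$.

There is an absolute constant $C_0\ge1$ such that the maps
$$\nu(d)\qquad\text{and}\qquad Y(z,d)=\theta(d)\Big(\frac{\langle z,d\rangle}{|d|}-4\Big)\frac{Jd}{|d|},$$
together with their first two $d$-derivatives along unit directions, are bounded on $\Sigma$ by $\frac12C_0(1+|z|)$. The constant does not depend on $n$, because $P$, $J$ and $k$ have norm at most one. Set

$$\kappa=\frac1{400\,C_0},\qquad\sigma=\frac\kappa{50},\qquad\varepsilon=\frac\sigma4,\qquad R=\frac{4L}\sigma .$$

**Normalization of $h$.** Subtract from $h$ the linear function given by $a=\frac12(h(k)-h(-k))k$, and keep the letter $h$. Here $|a|\le L$. Now $h(k)=h(-k)$, and $h$ is $2L$-Lipschitzian. Choose $\omega\in\{1,-1\}$ with $\omega h(k)\ge0$. Since $\omega h(tk)\ge0$ and $|d-tk|=r$,

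$$-2Lr\le\omega h(d)\le2L\qquad(d\in\Sigma).\tag{3.1}$$

For a sufficiently large $N$ we can write $h=N(p-q_0)$, where $p$ and $q_0$ are sublinear and $\varepsilon$-Lipschitzian and
$$q_0(k)=q_0(-k)=:b\in[0,\varepsilon].$$
The last condition is arranged by adding one linear function to both terms before $N$ is chosen. Put $q(d)=r+q_0(d)$ and $Q=\partial q(0)$. Then $Q\subset B_{1+\varepsilon}$, and $|\langle w,k\rangle|\le b$ for $w\in Q$.

**The product.** Let $m$ and $E$ be given by (2.2) with
$$F(z,d)=z+b\,\nu(d)+\kappa\,Y(z,d).$$
The derivative bounds in Lemma 2.4(b) hold with $\delta=(1+|z|)/400$. Put $\Lambda=32N+20R$ and

$$\Theta(z,d)=N\big(p(d)+r+E(z,d)\big),\qquad W(z,d)=\Lambda\big(3r-\langle z,d\rangle\big).$$

By Lemma 2.4(a),

$$\Theta-h=N(E+q)\ge0 .\tag{3.2}$$

The matrix $S=J+\sigma(I-5P)$ acts as $J-4\sigma I$ on $k^\perp$, and $Sk=\sigma k$. It is therefore invertible, and its norm is at most $2$. Define

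$$\varphi(u,d)=\max\{\langle u,d\rangle,\ \Theta(z,d),\ W(z,d)\},\qquad u=\omega R\,Sz .\tag{3.3}$$

From now on $u$ and $z$ are always related in this way. We record that

$$\langle Sz,d\rangle=-\langle z,Jd\rangle+\sigma\langle z,d\rangle-5\sigma\langle z,Pd\rangle ,\tag{3.4}$$

and consequently

$$|\langle u,d\rangle|\le R\big(2|z|\,r+|\langle z,d\rangle|\big).\tag{3.5}$$

Call $z$ an *inner* point if $m(z,d)\le6\delta$ for some $d\in\Sigma$.

**LEMMA 3.1** *If $z$ is inner, then $|z|\le2$, and $W(z,d)>\Theta(z,d)$ for all $d\in\Sigma$ with $r\ge1/8$. The function (3.3) satisfies* (P1)–(P3).

PROOF Let $z$ be inner. Then $\operatorname{dist}(z,Q)\le7\delta$, so
$$|z|\le1+\varepsilon+\tfrac7{400}(1+|z|).$$
This gives $|z|\le2$ and $\delta\le3/400$. For every $d\in\Sigma$ it follows that
$$\langle z,d\rangle\le q(d)+7\delta\le r+\tfrac18,\qquad m(z,d)\le8\delta,\qquad|F(z,d)|\le2+\delta .$$
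Thus $\Theta\le N(\varepsilon+3+9\delta)<4N$. If $r\ge1/8$, then $W\ge\Lambda/8>4N$. This proves the first assertion.

Property (P1) holds because the three functions in (3.3) are convex in $u$. Property (P3) follows from (3.2).

For (P2), note that $\langle u,\cdot\rangle$ and $W(z,\cdot)$ are sublinear. If $z$ is not inner, so is $\Theta(z,\cdot)$, by Lemma 2.4(b). Let $z$ be inner and $d\in\Sigma$. If $r<1/8$, then $F(z,\cdot)$ is constant near $d$, so $\Theta(z,\cdot)$ is convex near $d$. If $r\ge1/8$, then $\Theta$ does not attain the maximum in (3.3). In either case $\varphi(u,\cdot)$ is supported at $d$, and Lemma 2.3 applies. □

**LEMMA 3.2** *For every $d\in\Sigma$ the set $\Gamma(d)$ contains a point of norm at most $14R$.*

PROOF Choose $w\in\partial q_0(d)$. Put $y=Pd/r$ if $r>0$, and $y=0$ otherwise. Then $y+w\in\partial q(d)$.

The number $\lambda_0=q(d)-b\langle\nu,d\rangle$ satisfies

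$$0\le\lambda_0\le2r .\tag{3.6}$$

Indeed, if $r\le1/8$, then $|\lambda_0-r|=|q_0(d)-q_0(tk)|\le\varepsilon r$. If $r\ge1/8$, then $|\lambda_0-r|\le2\varepsilon\le r$.

For $\lambda\in[4r,5]$ put
$$z_\lambda=y+w-b\nu+(\lambda-\lambda_0)d-\kappa\theta\,(\lambda-4)Jd .$$
Then
$$|z_\lambda|\le7,\qquad\langle z_\lambda,d\rangle=\lambda,\qquad F(z_\lambda,d)=y+w+(\lambda-\lambda_0)d .$$
By (3.6), Lemma 2.4(a) and (3.2), we have $\Theta(z_\lambda,d)=h(d)$ for all these $\lambda$.

Let $\ell(\lambda)=\langle Sz_\lambda,d\rangle$. Formula (3.4) gives
$$\ell(\lambda)=\kappa\theta\,(\lambda-4)r^2+\sigma\big(\lambda-5r-5(\lambda-\lambda_0)r^2\big)-\langle w,Jd+5\sigma Pd\rangle .$$
The last term has modulus at most $2\varepsilon r=\sigma r/2$. Hence
$$\ell(4r)\le-\frac{\sigma r}2,\qquad \ell(5)\ge\sigma\Big(50\,\theta r^2+5-5r-25r^2-\frac12\Big).$$
If $r\le1/4$, then $5-5r-25r^2>2$. If $r\ge1/4$, then $\theta=1$, and $50r^2-25r^2>1$ while $5-5r\ge0$. In both cases $\ell(5)\ge\sigma/2$.

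By (3.1) and the choice of $R$,
$$R\,\ell(4r)\le\omega h(d)\le R\,\ell(5).$$
So there is a $\lambda\in[4r,5]$ for which $u=\omega RSz_\lambda$ satisfies $\langle u,d\rangle=h(d)$.

It remains to check $W$. Since $r\le\lambda/4$, inequality (3.5) gives $|\langle u,d\rangle|\le5R\lambda$. Therefore
$$W(z_\lambda,d)\le-\Lambda\lambda/4\le-5R\lambda\le\langle u,d\rangle .$$
Thus $u\in\Gamma(d)$, and $|u|\le14R$. □

**LEMMA 3.3** *If distinct $d,d'\in\Sigma$ have a common contact point, then $n$ is odd, $\{d,d'\}=\{k,-k\}$ and $h(k)+h(-k)=0$.*

PROOF Let $u$ be such a point. By (3.2), the nonnegative function $g=E(z,\cdot)+q$ vanishes at $d$ and $d'$. If $z$ were not inner, $g-\eta|\cdot|$ would be sublinear for some $\eta>0$. Then $g(d+d')\le\eta(|d+d'|-2)<0$, which is impossible.

So $z$ is inner. At a contact point $W\le h=\Theta$, so Lemma 3.1 shows that both directions have $r<1/8$. In particular $n$ is odd, and $t$ and $t'=\langle k,d'\rangle$ are nonzero.

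Put $s=\langle z,k\rangle$. Since $|z|\le2$, we have $|\langle z,d\rangle-st|\le2r$. The inequality $W(z,d)\le\langle u,d\rangle$ and (3.5) give
$$\Lambda(r-st)\le6R\,(r+|st|).$$
As $\Lambda>6R$, either $st>0$ or $r=s=0$. The same alternative holds for $d'$.

Suppose $s\ne0$. Then $t$ and $t'$ have the sign of $s$, so
$$F(z,d)=F(z,d')=z+b(\operatorname{sign}s)k=:F .$$
Since $|\langle F,k\rangle|>b$, this point lies outside $Q$. By Lemma 2.4(a), both $d$ and $d'$ equal $(F-w)/|F-w|$, where $w$ is the point of $Q$ nearest to $F$. This contradicts $d\neq d'$.

Hence $s=0$ and $\{d,d'\}=\{k,-k\}$. Finally, $h(k)+h(-k)=\langle u,k\rangle+\langle u,-k\rangle=0$. □

These lemmas give the main result.

**THEOREM 3.4** *There is an absolute constant $C$ with the following property. Let $f$ be quasidifferentiable at $x\in\mathbf R^n$, and let $L>0$ be a Lipschitz constant of $f'(x;\cdot)$.*

(i) *The derivative has a ⊛-product for which $B_{CL}$ is a kernel. Thus*
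$$f'(x;d)=\min_{|u|\le CL}\langle u\circledast d\rangle\qquad\text{for all }d\in\mathbf R^n,$$
*and the minimum is attained at a point where $\langle u\circledast d\rangle=\langle u,d\rangle$.*

(ii) *If $n$ is even, or if $f'(x;\cdot)$ is not odd, the product in* (i) *can be chosen faithful.*

(iii) *If $n$ is odd and $f'(x;\cdot)$ is odd, no product possessing a kernel is faithful. However, for any prescribed $k\in\Sigma$, the product in* (i) *can be chosen so that $k$ and $-k$ are the only two unit directions with a common contact point.*

PROOF Let $n\ge2$. Lemmas 3.1 and 3.2, with the normalization undone by (2.1), give (i) with $C=1+56/\sigma$. The normalization does not change $h(k)+h(-k)$. If $n$ is odd and $h$ is not odd, choose $k$ so that this sum is nonzero. Then (ii) follows from Lemma 3.3. Part (iii) follows from Proposition 2.2 and Lemma 3.3.

Let $n=1$, and let $U$ be the segment with endpoints $h(1)$ and $-h(-1)$. The function $h$ is convex or concave. Take $\varphi=\max\{ud,h(d)\}$ in the first case and $\varphi=ud+\operatorname{dist}(u,U)|d|$ in the second. Then $\Gamma(1)=\{h(1)\}$ and $\Gamma(-1)=\{-h(-1)\}$. Together with Proposition 2.2, this gives all three assertions. □

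In particular, a representation of the form (1.1), with the four properties, exists for every quasidifferentiable function, and its second set can always be taken to be $\{0\}$.

**EXAMPLE 3.5** Let $f(x)=x_1x_2x_3/(x_1^2+x_2^2+x_3^2)$ and $f(0)=0$. Adding a large multiple of the norm makes $f$ sublinear, so $f$ is quasidifferentiable at the origin. Its derivative there is $f$ itself, which is odd. On $\mathbf R^3$ this derivative has a kernel, but none with a faithful product. If $f$ is regarded as a function on $\mathbf R^4$ that does not depend on $x_4$, a kernel with a faithful product exists.

## 4. OTHER RESULTS

Since a kernel $U$ contains a contact point for every direction,

$$\min_{u\in U}\langle u,d\rangle\le h(d)\le\max_{u\in U}\langle u,d\rangle\qquad\text{for all }d.\tag{4.1}$$

This says that $U$ is a convexificator of $h$ [4]. In particular, $B_\rho$ cannot be a kernel unless $\rho\ge\max_\Sigma|h|$. In even dimension this bound is correct up to the factor $3$, however large the Lipschitz constant is.

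Throughout this section $h=f'(x;\cdot)$, with $f$ quasidifferentiable at $x$.

**PROPOSITION 4.1** *Let $n$ be even and $M=\max_\Sigma|h|$. Then $B_\rho$ is a kernel of $h$ for every $\rho>3M$.*

PROOF Choose $R$ with $M<R<\rho/3$. Then choose $\mu_0\in(0,1)$ and $\varepsilon>0$ so that
$$R(1-\sqrt2\mu_0-2\varepsilon)\ge M,\qquad R(3+2\varepsilon)\le\rho,\qquad\sqrt{1+\mu_0^2}\ge1+4\varepsilon .$$
Write $h=N(p-q)$ with $p$ and $q$ sublinear and $\varepsilon$-Lipschitzian. Let $J$ be skew-symmetric with $J^2=-I$. Define $E$ by (2.2), with $Q=\partial q(0)$ and $F=z-Jd/|d|$.

The matrix $T=(J+\mu_0I)/\sqrt{1+\mu_0^2}$ is orthogonal. Put
$$\Theta=N(p+E),\qquad W=\Lambda\big((1+2\varepsilon)|d|-\langle z,Td\rangle\big),\qquad u=R(\sqrt2I+J)z ,$$
and let $\varphi=\max\{\langle u,d\rangle,\Theta,W\}$. Here $\Lambda$ is so large that $\Lambda\varepsilon$ exceeds both $M$ and the maximum of $\Theta$ on $B_{1+\varepsilon}\times\Sigma$. Properties (P1) and (P3) hold as before.

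We check (P2). If $|z|\le1+\varepsilon$, then $W(z,\cdot)\ge\Theta(z,\cdot)$, so $\varphi(u,\cdot)$ is sublinear. Let $|z|>1+\varepsilon$ and $d_0\in\Sigma$, and let $w$ be the point of $Q$ nearest to $z-Jd_0$. Then $|z-w|>1$, so $m=|z-w-Jd_0|>0$. The vector $e=(z-w-Jd_0)/m$ attains the maximum in (2.3) at $d_0$, and $q(e)=\langle w,e\rangle$. Hence
$$\langle z,e\rangle-q(e)=\langle z-w,\ z-w-Jd_0\rangle/m>0 .$$
It follows that
$$E_e(z,d)=(\langle z,e\rangle-q(e))|d|-\langle Jd,e\rangle-\langle z,d\rangle$$
is convex in $d$. By Lemma 2.3, $E(z,\cdot)$ is sublinear. This proves (P2).

Now fix $d\in\Sigma$ and $w\in\partial q(d)$, and let $z=w+Jd+\mu d$ with $\mu\in[\mu_0,\sqrt2]$. Then $\Theta(z,d)=h(d)$. Also $\langle z,Td\rangle\ge1+3\varepsilon$, so $W(z,d)\le-M$. Finally,
$$|\langle u,d\rangle-R(\sqrt2\mu-1)|\le2R\varepsilon,\qquad|u|=\sqrt3R|z|\le R(3+2\varepsilon).$$
Thus $\langle u,d\rangle\le-M$ at $\mu=\mu_0$, and $\langle u,d\rangle\ge M$ at $\mu=\sqrt2$. Some value of $\mu$ between them gives a contact point in $B_\rho$. □

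When $h$ can be strictly separated from a linear function, condition (4.1) describes all kernels, up to arbitrarily small enlargements. This covers every point at which $f'(x;d)>0$ for all $d\ne0$.

**PROPOSITION 4.2** *Suppose that for some $a$ the function $h-\langle a,\cdot\rangle$ is strictly positive on $\Sigma$, or strictly negative on $\Sigma$. If a convex compact set $U$ satisfies (4.1), then $U+B_\varepsilon$ is a kernel of $h$ for every $\varepsilon>0$.*

PROOF By (2.1) we may assume $a=0$. Let $\omega$ be the sign of $h$ on $\Sigma$, and let $g$ be the support function of $\omega U$. By (4.1), $0<|h|\le g$ on $\Sigma$.

Write $h=p_0-q_0$ with $p_0$ and $q_0$ sublinear and $q_0\ge0$. Choose $N$ with $\partial q_0(0)\subset B_{N\varepsilon}$, and put $p=p_0+Ng$ and $q=q_0+Ng$. The set $Q=\partial q(0)$ has the origin in its interior, and $Q/N\subset\omega U+B_\varepsilon$. Let $\gamma$ be the gauge of $Q$ and define
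$$\Theta(z,d)=p(d)+\max\{\gamma(z)-1,0\}\,q(d)-\langle z,d\rangle .$$
This is a variant of the Cauchy bipotential $|z||d|$ (see [1]). It is convex in $z$ and sublinear in $d$. Since $\langle z,d\rangle\le\gamma(z)q(d)$, we have $\Theta\ge h$. Equality holds when $z=\mu w$ with $w\in\partial q(d)$ and $\mu\ge1$.

Choose $K$ with $K|h|\ge q$ on $\Sigma$, and put
$$\varphi(u,d)=\max\{\langle u,d\rangle,\ \Theta(\omega Ku,d)\}.$$
For $d\in\Sigma$ and $w\in\partial q(d)$, the point $u=h(d)w/q(d)$ is then a contact point. As $|h|/q\le1/N$, we have $\omega u\in Q/N$. Hence $u\in U+B_\varepsilon$. □

In [11, (1.7)] the subdifferential of a convex function is recovered by intersecting over all representations. The same procedure shows that the non-uniqueness of our kernels cannot be removed by taking a least one.

**COROLLARY 4.3** *Suppose that $\langle a,d\rangle<h(d)$ for some $a$ and all $d\in\Sigma$. Then the intersection of all kernels of $h$ is*
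$$D=\{v\mid\langle v,d\rangle\le h(d)\ \text{for all }d\}.$$
*A least kernel exists if and only if $h$ is sublinear.*

PROOF By (4.1), every kernel contains $D$. Write $h=p-q$, fix $d_0$, and take $w\in\partial q(d_0)$. The sublinear function $g=p-\langle w,\cdot\rangle$ majorizes $h$ and equals it at $d_0$. The set $\partial g(0)$ contains $a$, so it satisfies (4.1). By Proposition 4.2, a point $v$ common to all kernels lies in $\partial g(0)$. Hence $\langle v,d_0\rangle\le h(d_0)$. As $d_0$ is arbitrary, $v\in D$.

If $D$ is a kernel, then $h$ is its support function. Conversely, if $h$ is sublinear, then $D$ is a kernel for the product $\max\{\langle u,d\rangle,h(d)\}$. □

**REMARK 1** If $f$ is quasidifferentiable and $L$-Lipschitzian on an open set, then $B_{CL}$ is a kernel at every point of that set. For even $n$, so is every ball $B_\rho$ with $\rho>3L$. The kernel can thus be kept constant as $x$ varies. No continuity of the product in $x$ is claimed.

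**REMARK 2** We do not know whether the factor $3$ in Proposition 4.1 is optimal. Nor do we know whether, for odd $n\ge3$, the radius can be bounded in terms of $\max_\Sigma|h|$ alone.
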